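\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Sharp lower bounds for off-model neural dynamic programming]{Off-Model Neural Dynamic Programming Can Lose a Square Root at Every Step: Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 93E20; Secondary: 65C05, 68T07}

\begin{abstract}
This paper determines the worst-case convergence exponent of the backward Monte Carlo scheme which trains, at each of $m$ dates, a control network and then a least-squares value network. For $M$ samples from a dominating training law, Le\~ao, Ohashi, Scotti and Dias da Silva obtain the exponent $2^{-(m-n+1)}$ at date $n$. We prove that it cannot be improved for any $1\le n\le m-1$, and that the sharp exponent is $2^{-m}$ for the initial value and for the loss of the learned strategy. In our examples the value functions are affine, a constant control is optimal, the networks represent both exactly, and the training law is the law of the optimal trajectory. For networks of subpolynomial size, with ReLU or smooth activation, one fixed Lipschitz control problem attains all these exponents along a sequence of sample sizes. For smooth activations, a worst-case bound $cM^{-2^{-m}}$ holds for every large $M$, also for networks of small polynomial size. The worst-case sample complexity of the scheme is therefore doubly exponential in the number of dates.
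\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Stochastic control problems with path-dependent dynamics are usually solved numerically in two stages. The problem is reduced to a dynamic programming equation over $m$ dates, and this equation is solved backwards by simulation. A standard design for the second stage trains two neural networks at each date. A control network minimizes the average estimated continuation value, and a value network is fitted to the outcome by least squares. This is the Hybrid-Now algorithm of Hur\'e, Pham, Bachouch and Langren\'e \cite{hure}.

The article \cite{loss} adapts this algorithm to fully non-Markovian systems discretized along the Brownian skeleton of \cite{los}. The training histories come from a fixed law which dominates all controlled transitions, so that a change of model only requires new importance sampling weights. For $M$ samples and networks with $N$ neurons and weight bounds $\eta,\delta$, Theorem 4.1 of \cite{loss} bounds the $L^1$ error at date $n$ by approximation terms plus a multiple of
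\begin{equation}\label{source}
\Big(\frac{\delta^4N\log M}{M}\Big)^{2^{-(m-n)}}+\Big(\frac{\delta^8\eta^6}{M}\Big)^{2^{-(m-n+1)}}.
\end{equation}
The exponent is halved at every step because the proof passes between $L^1$ and $L^2$, and one may suspect that the loss belongs to the proof. The question matters: $m$ is of order $\varepsilon^{-2}$ for a skeleton with barrier $\varepsilon$, and it reaches $342$ in the experiments of \cite{loss}.

The purpose of this paper is to show that the loss belongs to the algorithm. It occurs with vanishing approximation errors, with exact optimization, and with all importance sampling weights in $[\frac12,\frac32]$.

It has been known since \cite{gordon} and \cite{tvr} that regression inside a Bellman recursion can amplify errors. The closest earlier lower bound known to us is Theorem 45 of Dann et al.\ \cite{dann}. It shows that backward updates with a policy class and a least-squares value class can require a sample size exponential in the horizon. Geometric amplification is also established for linear policy evaluation in \cite{wang} and \cite{perdomo}. In those works the error is multiplied by a constant at each step. Here it is replaced by its square root, which changes the power of $M$. In a different direction, \cite{javeed} obtains sharp sampling exponents governed by the dimension of the noise. By contrast, direct policy optimization with random features has a statistical error of order $M^{-1/2}$, up to factors depending on the width and the horizon \cite{he}. We know of no earlier lower bound on the exponent of the two-network scheme.

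Our main contribution is the construction of control problems on which the error at date $n\ge1$ is $M^{-2^{-(m-n+1)}+o(1)}$, while the error at date $0$ and the loss of the learned strategy are $M^{-2^{-m}+o(1)}$. Theorem \ref{th1} achieves this with a single problem along a sequence of sample sizes. Theorem \ref{th2} lets the problem depend on $M$ and removes the $o(1)$ from the lower bound. Both results cover the resimulation scheme and the reweighting scheme of \cite{loss}. The domination hypothesis of \cite{loss} needs a correction (Remark \ref{fix}), so we also prove the matching upper bound in the corrected setting.

The mechanism has two parts. First, an error of size $p$ in the value network can induce the control network to choose a bad action on a set of probability about $p$. The next regression target then has a spike on that set. Second, least squares can spread the spike. For instance, regress $\one_{\{1\}}$ on affine functions under the law
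\[
(1-p)\,\mathrm{Unif}[-\sqrt p,\sqrt p]+p\,\delta_1 .
\]
The fitted slope is $3/4$, so a target of $L^1$ norm $p$ produces a fit of $L^1$ norm of order $\sqrt p$. We force both effects on every empirical minimizer over growing classes of networks, and start the chain with the Monte Carlo noise $p\approx M^{-1/2}$. Placing infinitely many scales in one distribution is a classical device for individual lower bounds in regression; see Chapter 3 of \cite{gkkw}.

The rest of the article proceeds as follows. Section \ref{prel} recalls the assumptions and the scheme. Section \ref{constr} constructs the control problems, and Section \ref{main} states the results. Sections \ref{pfupper}, \ref{pflower} and \ref{pflemmas} contain the proofs.

\section{Preliminaries and a brief review of \cite{loss}}\label{prel}

We fix $m\ge2$ and the action space $\mathbb A=[0,1]$. A history is a list of state increments $\bo_n=(y_1,\dots,y_n)\in\mathbb H^n:=(\R^q)^n$. The noises $\mathcal W_1,\dots,\mathcal W_m$ are i.i.d.\ with an atomless law, for instance that of one step of the skeleton. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $M$.

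\subsection{The control problem}
A problem is called \emph{admissible} if it satisfies the following conditions, named as in \cite{loss}.

\smallskip
\noindent\textbf{Assumption H0:} The training history is $O_n=(Y_1,\dots,Y_n)$. The $Y_l$ are i.i.d., independent of the noises, and their law $\mu$ has support $S\subset[-1,1]^q$.

\smallskip
\noindent\textbf{Assumptions E1 and H2:} Given a history $\bo_n$ and an action $a$, the next increment is $\blacktriangle x_{n+1}(\bo_n,a,\mathcal W_{n+1})\in S$. This map is Lipschitz in $(\bo_n,a)$, uniformly in the noise.

\smallskip
\noindent\textbf{Assumption H1:} The law of this increment is $r_{n+1}(a,y;\bo_n)\mu(dy)$. The weight $r_{n+1}$ is bounded, and Lipschitz in $(\bo_n,a)$ uniformly in $y\in S$.

\smallskip
\noindent\textbf{Assumption T1:} The terminal cost $\varphi$ is bounded and Lipschitz.

\begin{remark}\label{fix}
In \cite{loss} the noises are also recorded in the history, and H1 asks that the conditional law of the pair (noise, increment) be a product measure. By E1 the increment is a function of the noise, so this would force it to be deterministic given the past and the action. We therefore impose H1 on the increment alone, and use the increments as inputs of the networks. This is the domination condition of \cite{hure}, and it is this marginal density that is computed in the proof of Theorem 3.1 of \cite{loss}.
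\end{remark}

Put $K^aF(\bo_n)=\int F(\bo_n,y)r_{n+1}(a,y;\bo_n)\mu(dy)$. The value functions are
\[
\V_m(\bo_m)=\varphi\Big(x_0+\sum_{l=1}^my_l\Big),\qquad \V_n=\min_{a\in\mathbb A}K^a\V_{n+1},
\]
and the loss of the action $a$ is $G^a_n=K^a\V_{n+1}-\V_n\ge0$. For a feedback control $A$, a superscript $A$ means that $a=A(\bo_n)$.

\subsection{The Monte Carlo scheme}
Let $\Pi$ be the projection onto $[0,1]$. The classes $\mathcal C_M(n)$ of control networks and $\mathcal V_M(n)$ of value networks consist, respectively, of the functions
\[
\Pi\Big(c_0+\sum_{k=1}^Nc_k(\langle v_k,\bo_n\rangle+b_k)^+\Big),\qquad
c_0+\sum_{k=1}^Nc_k\psi(\langle v_k,\bo_n\rangle+b_k),
\]
with $|v_k|\le\eta$ and $\sum_{k\ge1}|c_k|\le\delta$. For $n=0$ they are the constants in $[0,1]$ and in $\R$. We treat two cases. In the \emph{ReLU case}, $\psi(s)=s^+$. In the \emph{smooth case}, $\psi\in C^2$ and
\[
|\psi'|\le2,\qquad|\psi''|\le1,\qquad\psi(s)-\psi(-s)=s,\qquad|\psi(s)-s^+|\lesssim e^{-|s|/2}.
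\]
This includes softplus, SiLU and GELU. Control networks are $\delta\eta$-Lipschitz and value networks are $2\delta\eta$-Lipschitz. The sizes depend on $M$, and we always assume
\begin{equation}\label{sizes}
N,\eta,\delta\to\infty,\qquad N\delta^2\eta^2\le M^{1/4},\qquad \eta/\log M\to\infty\ \text{ in the smooth case}.
\end{equation}
Such sizes satisfy the growth conditions of \cite{loss}.

Sections 4.1 and 4.2 of \cite{loss} sample a transition from $O_n$ in two ways, which we write as a weight and an increment:
\[
(\omega^a,Y^a)=\big(1,\blacktriangle x_{n+1}(O_n,a,\mathcal W_{n+1})\big)
\quad\text{or}\quad
(\omega^a,Y^a)=\big(r_{n+1}(a,Y_{n+1};O_n),Y_{n+1}\big).
\]
We call these \emph{resimulation} and \emph{reweighting}. In both cases $\mathbb E[\omega^aF(O_n,Y^a)\mid O_n]=K^aF(O_n)$. Let $P_M$ denote the average over a training set of $M$ independent copies of $(Y_l,\mathcal W_l)_{l\le m}$. Starting from $\widehat\V_m=\V_m$, the scheme performs three operations for $n=m-1,\dots,0$.
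\begin{enumerate}
\item $\hat a_n$ minimizes $P_M\big[\omega^A\,\widehat\V_{n+1}(O_n,Y^A)\big]$ over $A\in\mathcal C_M(n)$.
\item $\widetilde\V_n$ minimizes $P_M\big[\omega^{\hat a_n}\big(\widehat\V_{n+1}(O_n,Y^{\hat a_n})-\Phi(O_n)\big)^2\big]$ over $\Phi\in\mathcal V_M(n)$.
\item $\widehat\V_n$ is $\widetilde\V_n$ truncated at $\pm\sup_{\mathbb H^n}|\V_n|$.
\end{enumerate}
Minimizers are understood up to an error $1/M$. All our results hold for every measurable choice of them and for both ways of sampling.

We write $P$ for the expectation over a fresh copy of the data with the training set frozen, and $\|\cdot\|_k$ for the norm of $L^k(\mu^{\otimes n})$. The quantities of interest are
\[
e_n=\widehat\V_n-\V_n,\qquad \mathcal E_n=\|e_n\|_1,\qquad
\mathcal R=P\big[\varphi(X^{\hat a}_m)\big]-\V_0,
\]
where $X^{\hat a}$ is the state controlled by $(\hat a_0,\dots,\hat a_{m-1})$.

\section{Construction of the training measures and importance sampling weights}\label{constr}

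This section first describes a law on the real line under which a value network must spread a spike. Copies of this law are then assembled into a control problem.

\subsection{A one-dimensional training measure}
We choose a function $\ell$, some of its zeros, some \emph{rare points} at which $1\le\ell\le3$, and a length $D$.

In the smooth case, $\ell(x)=x$, the zero is $0$, the rare point is $1$, and $D=1$.

In the ReLU case, put $L=\lfloor N/2\rfloor-1$, $D=4N$ and
\begin{equation}\label{zigzag}
\ell(x)=(x-1)^++2\sum_{k=1}^{2L}(-1)^k(x-4k)^+ .
\end{equation}
Thus $\ell(x)=\operatorname{dist}(x,8\mathbb Z)-1$ on $[6,8L+2]$. We take the zeros $8k\pm1$ and the rare points $8k\pm2$ for $1\le k\le L$, together with the rare points $8k+4$ for $1\le k<L$.

Let $\epsilon_0\le1/20$ be an absolute constant, fixed in Lemma \ref{spread}. For $0<p\le\frac12$ put $d=\epsilon_0\sqrt p$. The \emph{sites} are the closed intervals of radius $d$ around the chosen zeros. Let $\beta$ be uniform on the union of the sites, let $\varrho$ be uniform on the rare points, and set
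\[
\pi_p=(1-p)\beta+p\varrho .
\]
This law is supported in $[-D,D]$. Let $u=\ell/d$ on the sites and $u=0$ elsewhere. On each site, $u$ is an affine coordinate with range $[-1,1]$. Finally put $g=(\min\{3,\ell,2\ell-1\})^+$. This function is $2$-Lipschitz, vanishes on the sites and equals $\ell$ at the rare points.

\begin{lemma}\label{spread}
There are absolute constants $\epsilon_0$ and $N_0$ with the following property for $N\ge N_0$. Let $f:\R\to\R$ be a random function. In the ReLU case suppose that it is continuous and piecewise affine with at most $N$ knots, and in the smooth case suppose $|f''|\le\frac18$. If $\mathbb E\|f-\ell\|^2_{L^2(\pi_p)}\le9d^2$, then
\[
\mathbb E\int fu\,d\pi_p\ge\frac d{24}.
\]
\end{lemma}

The proof is postponed to Section \ref{pflemmas}.

\subsection{The control problems}\label{cells}
Take $q=m+1$ and write $y=(y^0,y^1,\dots,y^{m-1},z)$. We call $y^0$ the \emph{label}. The coordinate $z$ carries the cost, and $y^n$ will be used at date $n$.

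A problem is specified by a finite or infinite list of \emph{cells} $j=1,2,\dots$. Cell $j$ has label $\xi_j=1-2^{-j}$ and a sample size $M_j$. It uses the above objects for the width $N$ corresponding to $M_j$; we add an index $j$ when needed. It also has positive parameters
\[
w_j\le4^{-j},\qquad h_j\le w_j/50,\qquad t_j\le1/D_j .
\]
For $0\le n\le m-1$ define
\begin{equation}\label{pd}
p_{j,n}=\Big(\frac{\epsilon_0w_j^2}{200}\Big)^2M_j^{-2^{-(m-n)}},\qquad d_{j,n}=\epsilon_0\sqrt{p_{j,n}},
\end{equation}
so that
\begin{equation}\label{link}
w_j^2\,d_{j,n+1}=200\,p_{j,n},\qquad 0\le n\le m-2 .
\end{equation}

The training measure is $\mu=w_0\mu_0+\sum_{j\ge1}w_j\mu_j$, where $w_0=1-\sum_{j\ge1}w_j\ge\frac23$. Under $\mu_0$ the label is uniform on $\{-1,0\}$, the coordinate $z$ is independent and uniform on $[-1,1]$, and the other coordinates vanish. On this component we put $\sigma=2y^0+1\in\{\pm1\}$. Under $\mu_j$ we have $y^0=\xi_j$ and $z=0$, while $y^1/t_j,\dots,y^{m-1}/t_j$ are independent with laws $\pi_{p_{j,1}},\dots,\pi_{p_{j,m-1}}$. Set
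\[
u_0(y)=\frac{3z}{w_0},\qquad u_{j,n}(y)=-u(y^n/t_j)\one_{\{y^0=\xi_j\}}\quad(1\le n<m),\qquad u_{j,m}(y)=\sigma z,
\]
where $u$ is the function attached to $\pi_{p_{j,n}}$. All these functions have $\mu$-mean zero, $|u_0|\le6$, $|u_{j,n}|\le1$, and
\begin{equation}\label{moments}
\int z\,u_0\,d\mu=1,\qquad\int z\,u_{j,n}\,d\mu=0 .
\end{equation}

Let $\chi(a)=\min\{1,4a\}$. Let $\lambda$ vanish on $[0,\frac12]$ and interpolate linearly the values $\lambda(\frac12)=0$, $\lambda(\frac34)=-1$, $\lambda(1)=1$. Put $\zeta_j(s)=(1-2^{j+2}|s-\xi_j|)^+$ and $\zeta_j(\bo_n)=\min_{l\le n}\zeta_j(y_l^0)$. At any point, at most one $\zeta_j$ is nonzero. For $1\le n\le m-1$ define
\[
G^a_n(\bo_n)=\chi(a)\sum_jh_j\zeta_j(\bo_n)\big[p_{j,n}+g_j(y^n_n/t_j)\big],\qquad
\Lambda^a_{j,n}(\bo_n)=w_j\zeta_j(\bo_n)\lambda(a).
\]
For $n=0$ define $G^a_0=\sum_jh_jp_{j,0}\zeta_j(a)$ and $\Lambda^a_{j,0}=w_j\zeta_j(a)$. The importance sampling weights are
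\begin{equation}\label{weights}
r_{n+1}(a,y;\bo_n)=1+G^a_n(\bo_n)u_0(y)+\sum_j\Lambda^a_{j,n}(\bo_n)u_{j,n+1}(y).
\end{equation}
Finally, $x_0=(0,\dots,0,1)$, and $\varphi(x)$ is the last coordinate of $x$ truncated at $\pm3m$.

By \eqref{moments}, the last term of \eqref{weights} has no effect on the true cost. It only affects the cost as estimated by the algorithm.

\begin{lemma}\label{model}
If $\sup_jh_j/t_j<\infty$, this problem is admissible and $\frac12\le r_{n+1}\le\frac32$. The Lipschitz constants in the action are bounded by an absolute constant, and those in the history by a multiple of $1+\sup_jh_j/t_j$. On $S^n$ we have
\[
\V_n(\bo_n)=1+z_1+\dots+z_n,
\]
and $G_n^a$ is the loss of the action $a$. The control $a\equiv0$ is optimal, and under it the increments are i.i.d.\ with law $\mu$.
\end{lemma}

\begin{proof}
We have $0\le G^a_n\le\frac1{50}$ and $\sum_j|\Lambda^a_{j,n}|\le\frac14$, which gives the bounds on $r_{n+1}$. The functions $G^a_n$ and $\Lambda^a_{j,n}$ have the stated Lipschitz constants because $2^jw_j$ and $2^jh_j$ are bounded.

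For $|\tau|\le\frac12$, define the increasing bijection $Q_\tau$ of $[-1,1]$ by $Q_\tau(s)+\frac\tau2(Q_\tau(s)^2-1)=s$. It maps the uniform law to the law with density $(1+\tau s)/2$, and
\begin{equation}\label{quantile}
|\partial_\tau Q_\tau|\le1,\qquad Q_\tau(s)=s+\tfrac\tau2(1-s^2)+O(\tau^2).
\end{equation}
Generate $Y\sim\mu$ as a Borel function of $\mathcal W_{n+1}$. If $Y$ belongs to the component $\mu_0$, replace $z$ by $Q_\tau(z)$, where
\begin{equation}\label{tau}
\tau=\frac{3G^a_n}{w_0}+\one_{\{n=m-1\}}\,\sigma\sum_j\Lambda^a_{j,n}.
\end{equation}
If $n<m-1$, the label is $\xi_j$ and $y^{n+1}/t_j$ lies in a site, apply $Q_{-\Lambda^a_{j,n}}$ to the coordinate $u$ of that site. In all other cases leave $Y$ unchanged. This defines $\blacktriangle x_{n+1}$, with density \eqref{weights} and the required Lipschitz bounds.

By \eqref{moments}, the conditional mean of $z_{n+1}$ is $G_n^a\ge0$. For $a=0$ we have $G^0_n=0$ and $r_{n+1}\equiv1$. The remaining claims follow by backward induction.
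\end{proof}

In these problems the truncation level is $3m$ at dates $n\ge1$ and $1$ at date $0$.

\section{Exact rates for the Monte Carlo scheme}\label{main}

A problem is called \emph{realizable} if, for every $n<m$, the function $\V_n$ and some optimal feedback control agree on $S^n$ with elements of $\mathcal V_M(n)$ and $\mathcal C_M(n)$. The approximation errors at these dates are then zero. The problems of Section \ref{cells} are realizable for large $M$: their value functions need one neuron in the ReLU case and two in the smooth case. Put
\[
\gamma_n=2^{-(m-n+1)}\quad(1\le n\le m-1),\qquad\gamma_0=2^{-m},\qquad\kappa=\frac{N\delta^2\eta^2\log M}{M}.
\]

We begin with the counterpart of \eqref{source} in the present setting.

\begin{proposition}\label{upper}
For an admissible and realizable problem and large $M$, with probability at least $1-1/M$,
\[
\mathcal E_n\lesssim\kappa^{\gamma_n}\quad(0\le n\le m-1),\qquad\mathcal R\lesssim\kappa^{2^{-m}}.
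\]
The constants depend only on $m$, $q$, $\psi$, $\varphi$, $\|r\|_\infty$ and the Lipschitz constants in the action.
\end{proposition}

The main result states that all these exponents are attained at once.

\begin{theorem}\label{th1}
Consider the ReLU case or the smooth case, with any sizes satisfying \eqref{sizes} and $N\delta\eta=M^{o(1)}$. There are a single admissible problem as in Lemma \ref{model}, realizable for all large $M$, and a sequence $M_i\uparrow\infty$ along which, in probability,
\[
\frac{\log\mathcal E_n}{\log M}\longrightarrow-\gamma_n\quad(0\le n\le m-1),\qquad
\frac{\log\mathcal R}{\log M}\longrightarrow-2^{-m}.
\]
In particular, $\mathcal E_n=\mathcal O_{\mathbb P}(M^{-\gamma})$ fails for every $\gamma>\gamma_n$.
\end{theorem}

The second result shows that, for smooth activations, no choice of sizes in \eqref{sizes} improves the worst case.

\begin{theorem}\label{th2}
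Consider the smooth case and let $0<\alpha<1$. There is $c=c(m,\alpha)>0$ such that, for any sizes satisfying \eqref{sizes} and every large $M$, some admissible and realizable problem as in Lemma \ref{model} satisfies, with probability at least $1-\alpha$,
\[
\mathcal E_n\ge c\,M^{-\gamma_n}\quad(0\le n\le m-1),\qquad\mathcal R\ge c\,M^{-2^{-m}}.
\]
The constants of Proposition \ref{upper} are uniform over these problems. Their Lipschitz constants in the history are $O(\delta\eta)$.
\end{theorem}

Thus a large sample size $M$ can guarantee a loss below $\theta$ on all these problems only if $M\ge(c/\theta)^{2^m}$.

\begin{remark}
These are lower bounds for the scheme, and not for all algorithms. The examples use a singular training measure in dimension $m+1$, and they are not discretizations of one fixed stochastic differential equation. They show that a better exponent requires further assumptions or a different algorithm.
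\end{remark}

\section{Proof of Proposition \ref{upper}}\label{pfupper}

The argument follows the outline of \cite{hure} and \cite{loss}, with the usual least-squares oracle inequality (cf.\ Chapter 11 of \cite{gkkw}). Its intermediate estimates are also needed for the lower bounds.

Put $B=5\sqrt{qm}\,\delta\eta$ and $\iota=N\log M/M$, so that $B^2\iota\lesssim\kappa$. For large $M$, a value network which takes a value of size $O(1)$ on $S^n$ is bounded by $B$ on $S^n$.

Let $A,A'\in\mathcal C_M(n)$, and let $\Phi\in\mathcal V_M(n)$ be bounded by $B$ on $S^n$. Let $F=\V_m$ if $n=m-1$; otherwise let $F$ be the truncation of an element of $\mathcal V_M(n+1)$ bounded by $B$ on $S^{n+1}$. With $Z^A=F(O_n,Y^A)$, consider the functions
\begin{equation}\label{class}
\omega^A,\quad\omega^AZ^A-\omega^{A'}Z^{A'},\quad\omega^A(Z^A-\Phi),\quad\omega^A\big[(Z^A-\Phi)^2-(Z^A-K^AF)^2\big].
\end{equation}

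\begin{lemma}\label{bern}
There is an event $\Omega_M$ of probability at least $1-1/M$ on which, for all dates and all $f$ in \eqref{class},
\[
|P_Mf-Pf|\lesssim\sqrt{\iota\,Pf^2}+\iota\,(1+\|f\|_\infty).
\]
\end{lemma}

The proof is postponed to Section \ref{pflemmas}. The uniformity in $F$ allows the same sample to be used at all dates. Write
\[
\bar\V_n=K^{\hat a_n}\widehat\V_{n+1},\qquad\tilde e_n=\widetilde\V_n-\V_n,\qquad\widehat G_n=G_n^{\hat a_n},\qquad J_n(A)=P\big[K^A\widehat\V_{n+1}\big].
\]
Then $|e_n|\le|\tilde e_n|$, $\|K^Ae_{n+1}\|_2\lesssim\|e_{n+1}\|_2$, and
\begin{equation}\label{target}
\bar\V_n-\V_n=\widehat G_n+K^{\hat a_n}e_{n+1}.
\end{equation}

\begin{lemma}\label{onestep}
On $\Omega_M$ and for large $M$, for all $A\in\mathcal C_M(n)$ and all $\Phi\in\mathcal V_M(n)$ bounded by $B$ on $S^n$,
\begin{align}
J_n(\hat a_n)&\le J_n(A)+C\sqrt\kappa,\label{actor}\\
\|\widetilde\V_n-\bar\V_n\|_2^2&\le3\|\Phi-\bar\V_n\|_2^2+C\kappa,\label{critic}\\
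\big|P[\widetilde\V_n-\bar\V_n]\big|&\le C\sqrt\kappa.\label{mean}
\end{align}
\end{lemma}

\begin{proof}
Suppose, by backward induction, that $F=\widehat\V_{n+1}$ is allowed in \eqref{class}. The second function in \eqref{class} gives \eqref{actor}. The first gives $P_M\omega^{\hat a_n}\ge\frac12$. Comparing $\widetilde\V_n$ with the zero network, we see that some residual is $O(1)$. Hence $\widetilde\V_n$ is bounded by $B$, and the induction continues.

Let $f$ be the last function in \eqref{class}, with $A=\hat a_n$. Then $Pf=\|\Phi-\bar\V_n\|_2^2$, $Pf^2\lesssim B^2Pf$ and $\|f\|_\infty\lesssim B^2$. Therefore $|P_Mf-Pf|\le\frac12Pf+C\kappa$. Applying this to $\Phi$ and to $\widetilde\V_n$ gives \eqref{critic}.

Adding a suitable constant to $\widetilde\V_n$ lowers the least-squares criterion by
\[
\big(P_M[\omega^{\hat a_n}(Z^{\hat a_n}-\widetilde\V_n)]\big)^2\big/P_M\omega^{\hat a_n},
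\]
so this number is at most $1/M$. The third function in \eqref{class} now gives \eqref{mean}.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{upper}:}
Take an optimal control in \eqref{actor} and $\Phi=\V_n$ in \eqref{critic}. Since $\widehat G_n$ is bounded, \eqref{target} yields
\[
\|\widehat G_n\|_1\lesssim\|e_{n+1}\|_2+\sqrt\kappa,\qquad
\|\tilde e_n\|_2^2\lesssim\|\widehat G_n\|_1+\|e_{n+1}\|_2^2+\kappa .
\]
As $e_m=0$, we obtain on $\Omega_M$
\begin{equation}\label{apriori}
\|\widehat G_n\|_1+\|\tilde e_n\|_2^2\lesssim\kappa^{2^{-(m-n)}},\qquad0\le n\le m-1 .
\end{equation}
This bounds $\mathcal E_n$ for $n\ge1$. At date $0$, \eqref{mean} gives $|\tilde e_0|\lesssim\widehat G_0+\|e_1\|_2+\sqrt\kappa\lesssim\kappa^{2^{-m}}$. By telescoping, $\mathcal R$ is the sum of the expectations of the $\widehat G_n$ along the controlled path. Hence
\begin{equation}\label{regret}
\widehat G_0\le\mathcal R\le\sum_{n=0}^{m-1}\|r\|_\infty^n\|\widehat G_n\|_1\lesssim\kappa^{2^{-m}}.
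\end{equation}
This completes the proof. \qed

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{pflower}

Both theorems follow from one proposition. Let $\cB_{j,n}\subset S^n$ be the set of histories whose labels all equal $\xi_j$. It has probability $w_j^n$. On this set at most $m^2$ coordinates vary. They are independent, and each follows a finite mixture of uniform laws and point masses. Hence there is $\mathfrak c_i>0$, depending only on the cells $j<i$, such that
\begin{equation}\label{balls}
h_jp_{j,0}\ge\mathfrak c_i,\qquad
h_jp_{j,n}\,\mu^{\otimes n}\{\bo'\in\cB_{j,n}:|\bo'-\bo|\le s\}\ge\mathfrak c_i\,s^{m^2}
\end{equation}
for all $1\le j<i$, $1\le n<m$, $\bo\in\cB_{j,n}$ and $0\le s\le1$.

Let $M\to\infty$ along a sequence. For each $M$ consider a problem from Section \ref{cells} having a cell $i$ with $M_i=M$. We drop the index $i$ from $w,h,t,D,p_n,d_n$ and $\cB_n$, and assume the following.
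\begin{itemize}
\item[(C1)] $8mD\delta\eta t\le1$, $\ 32m2^iDh\le\delta\eta t\ $ and $\ 2^im\le\eta$. In the smooth case, also $8\delta\eta^2t^2\le h$ and $2^{-i}\eta/\log M\to\infty$.
\item[(C2)] $w,h\ge M^{-o(1)}$ and $\sum_{j>i}w_j\le M^{-3}$.
\item[(C3)] Either $i=1$, or $N\delta\eta=M^{o(1)}$ and $\mathfrak c_i\ge M^{-o(1)}$.
\end{itemize}

\begin{proposition}\label{chain}
Under (C1-C2-C3), with probability at least $1-C_m\sqrt w-o(1)$,
\[
\mathcal E_n\ge\frac{hw^nd_n}{24}\quad(1\le n\le m-1),\qquad\mathcal E_0\ge hp_0,\qquad\mathcal R\ge\frac{hp_0}2 .
\]
The constant $C_m$ depends only on $m$.
\end{proposition}

We work on $\Omega_M$ with $M$ large. Put $\rho_n=M^{-2^{-(m-n)}}$. A quantity is \emph{negligible at date $n$} if it is $O(\rho_nM^{-c})$ for some fixed $c>0$. By (C2),
\[
hp_nw^n=\rho_nM^{-o(1)},\qquad h^2d_n^2w^n=\rho_nM^{-o(1)},
\]
so both dominate every such quantity. We have $\kappa\le M^{-2/3}$. Hence $\kappa$ is negligible at every date, and $\sqrt\kappa$ is negligible at dates $n\le m-2$. By \eqref{apriori}, $\|e_{n+1}\|_2^2\lesssim\rho_n^{4/3}$ is negligible at date $n$.

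A history is \emph{remote} if one of its labels exceeds $\xi_i$. Remote histories have probability at most $mM^{-3}$, and all integrands below are $O(B^2)$, so their contribution is always negligible. On non-remote histories in $S^n$ outside $\bigcup_{j\le i}\cB_{j,n}$, the functions $G^a_n$ and $\Lambda^a_{j,n}$ vanish.

For $1\le n\le m-1$, we say that date $n$ is \emph{triggered} if $\hat a_n>\frac12$ somewhere on $\cB_n$. The diameter of $\cB_n$ is at most $2mDt$, so by (C1) a control network oscillates by at most $\frac14$ on $\cB_n$. Consequently,
\begin{equation}\label{dichotomy}
\chi(\hat a_n)=1\text{ on }\cB_n\text{ if date $n$ is triggered},\qquad
\lambda(\hat a_n)=0\text{ on }\cB_n\text{ otherwise}.
\end{equation}
We first check that the cells $j<i$ do not interfere.

\begin{lemma}\label{old}
Let $1\le n\le m-1$. On $\bigcup_{j<i}\cB_{j,n}$ we have $\lambda(\hat a_n)=0$, and the integral of $\widehat G_n^2$ over this set is negligible at date $n$.
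\end{lemma}

\begin{proof}
We may assume $i>1$. Then $\kappa=M^{-1+o(1)}$, and \eqref{apriori} gives $\|\widehat G_n\|_1\le\rho_nM^{o(1)}$. Let $s$ be the value of $\chi(\hat a_n)$ at a point of $\cB_{j,n}$ with $j<i$. The function $\chi(\hat a_n)$ is $4\delta\eta$-Lipschitz, and $\widehat G_n\ge h_jp_{j,n}\chi(\hat a_n)$ on $\cB_{j,n}$. By \eqref{balls},
\[
\|\widehat G_n\|_1\ge\mathfrak c_i\,\frac s2\Big(\frac s{8\delta\eta}\Big)^{m^2}.
\]
By (C3), $s\le M^{-c}$ for a fixed $c>0$. Thus $\lambda(\hat a_n)=0$ and $\widehat G_n^2\le M^{-c}\widehat G_n$ on the set in question.
\end{proof}

Next we exhibit the networks with which the minimizers will be compared. Put
\[
\Psi_n(\bo_n)=h\,\ell(y^n_n/t)\,\one_{\cB_n}(\bo_n).
\]

\begin{lemma}\label{compare}
Let $1\le n\le m-1$ and $a\in[0,1]$. There are $A_a\in\mathcal C_M(n)$ and $\Phi^*\in\mathcal V_M(n)$, the latter bounded by $B$ on $S^n$, such that on all non-remote histories in $S^n$,
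\[
A_a=a\one_{\cB_n},\qquad|\Phi^*-\V_n-\Psi_n|\le1/M .
\]
\end{lemma}

\begin{proof}
Let $H(\bo_n)=\sum_{l\le n}(y_l^0-\xi_i)$. Then $H=0$ on $\cB_n$, and $H\le-2^{-i}$ on the other non-remote histories. Take $A_a=\Pi(a(1+2^iH)^+)$.

In the ReLU case, replace each $(x-b)^+$ in \eqref{zigzag} by $(h/t)(y^n_n-tb+2^iH)^+$. This represents $\Psi_n$ on non-remote histories with $2L+1\le N-1$ neurons. Rescale the inner weights to have norm $\eta$. By (C1), the outer weights then have total size at most $(4L+1)2^{i+1}mh/(t\eta)\le\delta/2$.

In the smooth case, put $\eta'=\eta/(2m)$ and $H'=H+2^{-i-1}$, and use
\[
\frac{2^{i+2}h}{\eta't}\Big[\psi\big(\eta'(H'+2^{-i-2}y^n_n)\big)-\psi(\eta'H')\Big].
\]
By (C1), the outer weights have total size at most $\delta/2$. Both arguments of $\psi$ are at least $2^{-i-2}\eta'$ on $\cB_n$, and at most $-2^{-i-2}\eta'$ on the other non-remote histories. The distance to $\Psi_n$ there is therefore $O(\delta\exp(-2^{-i-3}\eta'))=o(1/M)$.

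In both cases, add the one or two neurons representing $\V_n$, whose outer weights have total size at most $2$.
\end{proof}

The next three lemmas show that every date is triggered. The first says that Monte Carlo noise triggers the last one.

\begin{lemma}\label{seed}
Date $m-1$ is triggered with probability at least $1-C_m\sqrt w-o(1)$.
\end{lemma}

\begin{proof}
Let $n=m-1$. The control $\hat a_n$ minimizes $P_MT^A$, where
\[
T^A=\omega^A\V_m(O_n,Y^A)-\omega^0\V_m(O_n,Y^0),\qquad PT^A=PG_n^A .
\]
In both sampling methods, the last step is driven by a variable of law $\mu$ independent of $O_n$. We have $T^A=0$ unless this variable belongs to the component $\mu_0$. On that component, with $\tau$ as in \eqref{tau}, $T^A$ equals $Q_\tau(z)-z$ under resimulation and $\tau z(\V_n+z)$ under reweighting. By \eqref{quantile},
\begin{equation}\label{expand}
T^A=\tau U+O(\tau^2),\qquad U=\tfrac12(1-z^2)\quad\text{or}\quad U=z(\V_n+z).
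\end{equation}
In both cases $U$ is bounded, independent of $\sigma$, and has conditional mean $\frac13$ given $O_n$. Let $\Theta=\sigma U\one_{\cB_n}$ on the component $\mu_0$, and $\Theta=0$ otherwise. Then $\Theta$ is bounded and centered, with variance at least $w^n/18$. Put $\varsigma=(w^n/M)^{1/2}$. Since $Mw^n\to\infty$, the Berry--Esseen theorem gives
\[
\mathbb P\big(|P_M\Theta|\le\sqrt w\,\varsigma\big)\le C_m\sqrt w+o(1).
\]

For $a\in\{\frac34,1\}$ write $T^{A_a}\one_{\cB_n}=\lambda(a)w\Theta+R_a$. By \eqref{expand}, $|R_a|\le C_m(G^a_n+w^2)\one_{\cB_n}$. Using \eqref{pd}, we get
\[
0\le PR_a\le4hp_nw^n\le w^2\varsigma/8,\qquad PR_a^2\le C_mw^{n+4}.
\]
By Chebyshev's inequality, $\mathbb P(P_MR_a>w^{3/2}\varsigma/2)\le C_mw$. With probability $1-o(1)$ no training history is remote. Since $\lambda(a)$ takes both signs, with the probability stated in the lemma we have
\begin{equation}\label{gain}
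\min_{a\in\{3/4,1\}}P_MT^{A_a}\le-\tfrac12w^{3/2}\varsigma=-M^{-1/2-o(1)}.
\end{equation}

Suppose that date $n$ is not triggered. By \eqref{dichotomy} and Lemma \ref{old}, all $\Lambda^{\hat a_n}_{j,n}$ vanish on non-remote histories, so $|T^{\hat a_n}|\lesssim\widehat G_n$ there. Hence $P[(T^{\hat a_n})^2]\lesssim PT^{\hat a_n}+M^{-3}$. Lemma \ref{bern} then gives $P_MT^{\hat a_n}\ge-C\kappa$. This contradicts \eqref{gain} and the choice of $\hat a_n$.
\end{proof}

The square root is lost in the following step.

\begin{lemma}\label{leak}
If date $n\in\{1,\dots,m-1\}$ is triggered, then
\begin{equation}\label{L}
P\big[\one_{\cB_n}(O_n)\,u_{i,n}(Y_n)\,e_n(O_n)\big]\le-\frac{hw^nd_n}{24}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dichotomy}, on $\cB_n$ we have $\widehat G_n-\Psi_n=h\,[p_n+(g-\ell)(y^n_n/t)]$. The function $g-\ell$ vanishes at the rare points and equals $-d_nu$ on the sites. Also $p_n=o(d_n)$. Combining this with \eqref{target} and Lemmas \ref{old} and \ref{compare}, we obtain
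\[
\|\bar\V_n-\Phi^*\|_2\le\big(3^{-1/2}+o(1)\big)\,hw^{n/2}d_n .
\]
By \eqref{critic} and the triangle inequality,
\begin{equation}\label{fit}
\|(\tilde e_n-\Psi_n)\one_{\cB_n}\|_2\le3hw^{n/2}d_n .
\end{equation}

Condition on $O_n\in\cB_n$ and freeze every coordinate except $y_n^n=tx$. The variable $x$ has law $\pi_{p_n}$ and is independent of the frozen coordinates. Let $f(x)$ be the resulting value of $\tilde e_n/h$. In the ReLU case $f$ has at most $N$ knots. In the smooth case $|f''|\le\delta\eta^2t^2/h\le\frac18$. By \eqref{fit}, Lemma \ref{spread} applies, and it gives \eqref{L} with $\tilde e_n$ in place of $e_n$.

It remains to exclude truncation. On $\cB_n$ we have $\V_n=1$, and $\widetilde\V_n$ oscillates by at most $\frac12$ by (C1). By \eqref{fit}, $|\tilde e_n|\le3h(1+d_n)\le\frac12$ at some point of $\cB_n$. Thus $|\widetilde\V_n|\le2$ on $\cB_n$, and $e_n=\tilde e_n$ there.
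\end{proof}

\begin{lemma}\label{lure}
Let $1\le n\le m-2$. If date $n+1$ is triggered, so is date $n$.
\end{lemma}

\begin{proof}
By \eqref{moments} and \eqref{weights}, for every control $A$,
\begin{equation}\label{split}
J_n(A)-J_n(0)=PG_n^A+P\big[G_n^Au_0(Y_{n+1})e_{n+1}\big]+\sum_jP\big[\Lambda^A_{j,n}u_{j,n+1}(Y_{n+1})e_{n+1}\big].
\end{equation}
Since $0\le G^A_n\le1$, the middle term has absolute value at most
\[
6\,(PG_n^A)^{1/2}\|e_{n+1}\|_2\le\tfrac12PG_n^A+18\|e_{n+1}\|_2^2 .
\]
We now omit terms which are negligible at date $n$. For $A=A_1$ we have $PG_n^A\le4hp_nw^n$. By Lemma \ref{leak} and \eqref{link}, the last term of \eqref{split} is at most
\[
-hw^{n+2}d_{n+1}/24\le-8hp_nw^n .
\]
Hence $J_n(A_1)-J_n(0)\le-2hp_nw^n$.

If date $n$ were not triggered, the last term of \eqref{split} would be negligible for $A=\hat a_n$, by \eqref{dichotomy} and Lemma \ref{old}. We would get $J_n(\hat a_n)-J_n(0)\ge0$ up to negligible terms. This contradicts \eqref{actor}.
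\end{proof}

\noindent\textbf{Proof of Proposition \ref{chain}:}
By Lemmas \ref{seed} and \ref{lure}, all dates $1,\dots,m-1$ are triggered with the stated probability. Since $|u_{i,n}|\le1$, Lemma \ref{leak} gives the bounds on $\mathcal E_1,\dots,\mathcal E_{m-1}$.

At date $0$, formula \eqref{split} reads $J_0(a)-J_0(0)=\sum_j\zeta_j(a)k_j$, where
\[
k_j=h_jp_{j,0}\big(1+P[u_0e_1]\big)+w_jP[u_{j,1}e_1].
\]
By \eqref{apriori}, $\|e_1\|_2$ is bounded by a negative power of $M$. Hence $k_j\ge0$ for $j<i$, by \eqref{balls} and (C3). For $j>i$ we have $|k_j|\lesssim M^{-3}$. By \eqref{L} and \eqref{link}, $k_i\le-6hp_0$. Comparing with $a=\xi_i$ in \eqref{actor}, we find
\[
J_0(\hat a_0)-J_0(0)\le k_i+C\sqrt\kappa\le k_i/2\le-3hp_0 .
\]
At most one $\zeta_j(\hat a_0)$ is nonzero, so $\zeta_i(\hat a_0)\ge\frac12$. By \eqref{regret}, $\mathcal R\ge hp_0/2$.

Finally, $J_0(0)-\V_0=Pe_1$. Truncation at date $1$ acts only where $|\tilde e_1|\ge1$, so $|e_1-\tilde e_1|\le\tilde e_1^2$ on $S$. By \eqref{target}, \eqref{mean} and \eqref{apriori},
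\[
|Pe_1|\lesssim\|\tilde e_1\|_2^2+\sqrt\kappa+\|\widehat G_1\|_1+\|e_2\|_2\lesssim\kappa^{2^{-(m-1)}},
\]
which is negligible at date $0$. Using \eqref{mean} at date $0$, we conclude that
\[
\tilde e_0=J_0(\hat a_0)-\V_0+O(\sqrt\kappa)\le-hp_0 .
\]
As $\V_0=1$ and $\tilde e_0\to0$, the value $\widetilde\V_0$ is not truncated. Hence $\mathcal E_0\ge hp_0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}:}
We choose infinitely many cells recursively. Let $w_1=\frac14$ and $w_i=\min\{w_{i-1}/4,\,M_{i-1}^{-3}/2\}$ for $i\ge2$. The constant $\mathfrak c_i$ is determined by the preceding cells. Choose $M_i>M_{i-1}$ so large that
\[
\log M_i\ge\max\{2^i,1/w_i,1/\mathfrak c_i\},
\]
and that the sizes at $M_i$ satisfy $N\ge N_0$, $\delta\ge4$, $\eta\ge2^im$ and, in the smooth case, $\eta\ge i2^i\log M_i$. With these sizes, set
\[
s_i=\frac1{32m2^iD_i},\qquad t_i=\frac{s_iw_i}{8mD_i\delta\eta^2},\qquad h_i=s_it_i .
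\]
Since $h_i/t_i\le1$, Lemma \ref{model} gives one admissible problem. Conditions (C1-C2-C3) hold along $(M_i)$, and $w_i\to0$. By \eqref{pd} and Proposition \ref{chain}, with probability tending to one,
\[
\mathcal E_n\ge M_i^{-\gamma_n-o(1)},\qquad\mathcal R\ge M_i^{-2^{-m}-o(1)}.
\]
Proposition \ref{upper} gives the reverse inequalities, because $\kappa=M^{-1+o(1)}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}:}
Use a single cell, with $M_1=M$ and a constant $w\le\frac14$ such that $C_m\sqrt w\le\alpha/2$. Recall that $D=1$, and set
\[
t=\frac w{512\,m\,\delta\eta},\qquad h=\frac{\delta\eta t}{64m}=\frac w{2^{15}m^2}.
\]
Conditions (C1-C2-C3) hold, and $w$ and $h$ depend only on $(m,\alpha)$. The lower bounds follow from \eqref{pd} and Proposition \ref{chain}. The statements on the constants follow from Lemma \ref{model}. \qed

\section{Proofs of Lemmas \ref{spread} and \ref{bern}}\label{pflemmas}

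\subsection{Proof of Lemma \ref{spread}}
Let $\Gamma=200$ and $\phi=f-\ell$, and write $\|\cdot\|$ for the norm of $L^2(\pi_p)$. We claim that
\begin{equation}\label{det}
\|\phi\|\le\Gamma d\quad\Longrightarrow\quad\int fu\,d\beta\ge\frac d6 .
\end{equation}
The hypothesis of \eqref{det} implies
\begin{equation}\label{small}
\int\phi^2d\varrho\le\Gamma^2\epsilon_0^2,\qquad\int\phi^2d\beta\le2\Gamma^2d^2\le\Gamma^2\epsilon_0^2 .
\end{equation}

\smallskip
\noindent Step 1: the smooth case. Take $\Gamma\epsilon_0\le\frac1{10}$. By \eqref{small}, $|\phi|\le\frac1{10}$ at $1$ and at some point of $[-d,d]$. By the mean value theorem, $|\phi'|\le\frac14$ somewhere in $[-1,1]$. Since $|\phi''|\le\frac18$, we get $f'\ge\frac12$ on $[-1,1]$. Therefore
\[
\int fu\,d\beta=\int\big(f(x)-f(0)\big)\frac xd\,\beta(dx)\ge\frac d6 .
\]

\smallskip
\noindent Step 2: the ReLU case. Call a rare point good if $|\phi|\le0.05$ there, and call a site good if it contains a point where $|\phi|\le0.05$. There are at most $3L$ rare points and $2L$ sites. By \eqref{small}, at most $2000\,\Gamma^2\epsilon_0^2L$ of them are not good.

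Consider the $L$ valleys $(8k-2,8k+2)$ and the $L-1$ peaks $(8k+2,8k+6)$. These open intervals are disjoint. Call one of them good if all rare points and sites in its closure are good. The number $b$ of intervals which are not good is at most $4000\,\Gamma^2\epsilon_0^2L$.

On a good valley, $f\ge0.95$ at both endpoints and $|f|\le0.1$ at an interior point. On a good peak, $f\le1.05$ at both endpoints and $f\ge2.95$ at the midpoint. Hence every good interval contains a knot. There are $2L-1$ intervals and at most $N\le2L+3$ knots, so at most $b+4$ good intervals contain more than one knot. Thus all but at most $2b+4$ valleys are good and contain exactly one knot.

Translate such a valley to $(-2,2)$. Then $f(\pm2)\in[0.95,1.05]$, and there are points $x_\pm$ within $0.05$ of $\pm1$ with $|f(x_\pm)|\le0.1$. The function $f$ has two affine pieces on $[-2,2]$, and these values force it to be convex. Its slopes therefore satisfy $s_-\le-0.8$ and $s_+\ge0.8$.

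Suppose the knot $x_*$ satisfies $x_*\le-0.95$. If $x_*\le x_-$, then $f(x_+)-f(x_-)\ge0.8\cdot1.9$. If $x_*>x_-$, then $s_-\ge-1.15/0.95\ge-1.3$ and $x_*-x_-\le0.1$, so $f(x_+)-f(x_-)\ge0.8\cdot1.9-0.13$. Both contradict $|f(x_\pm)|\le0.1$. By symmetry, $|x_*|<0.95$.

On each site of this valley, $f$ is thus a constant plus $|s_\pm|\ell$. The average of $fu$ over the site is $|s_\pm|d/3\ge d/4$. The sites of the remaining valleys have $\beta$-mass $\vartheta\le(2b+4)/L$, and there $fu\ge-|\phi|$ because $\ell u\ge0$. By \eqref{small} and the Cauchy--Schwarz inequality,
\[
\int fu\,d\beta\ge(1-\vartheta)\frac d4-\sqrt{2\vartheta}\,\Gamma d .
\]
This is at least $d/6$ when $\epsilon_0$ is small and $N_0$ is large, which proves \eqref{det}.

\smallskip
\noindent Step 3: averaging. The event $\{\|\phi\|>\Gamma d\}$ has probability at most $9/\Gamma^2$. On it,
\[
\int fu\,d\beta\ge-\sqrt2\,\|\phi\|\ge-\frac{\sqrt2\,\|\phi\|^2}{\Gamma d}.
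\]
Together with \eqref{det}, this gives
\[
\mathbb E\int fu\,d\beta\ge\Big(1-\frac9{\Gamma^2}\Big)\frac d6-\frac{9\sqrt2}{\Gamma}\,d\ge\frac d{12}.
\]
Since $u$ vanishes at the rare points and $1-p\ge\frac12$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{bern}}
If $|b_k|>M^2$, then on $S^n$ the corresponding neuron is zero or affine, up to an error $O(e^{-M/2})$. We may thus assume $|b_k|\le M^2$ after changing $c_0$. For a value network bounded by $B$, the constant $c_0$ is then bounded by a power of $M$. The same may be assumed for a control network, because otherwise it equals $0$ or $1$ on all of $S^n$.

Up to an exponentially small error, each function in \eqref{class} is therefore described by $O(N)$ parameters bounded by a power of $M$. It depends on them, in the supremum norm, with a Lipschitz constant bounded by a power of $M$. Here we use the Lipschitz property of $r$ and $\blacktriangle x$ in the action, and that of $F$. Hence the class \eqref{class} has a $1/M$-net of cardinality at most $\exp(CN\log M)$.

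For a fixed bounded $f$ and $x>0$, Bernstein's inequality gives
\[
|P_Mf-Pf|\le\sqrt{2x\,Pf^2/M}+2x\|f\|_\infty/M
\]
with probability at least $1-2e^{-x}$. Take $x$ equal to a large multiple of $N\log M$, and apply a union bound over the net and the $m$ dates. Passing from the net to the whole class costs $O(1/M)=O(\iota)$. \qed

\begin{thebibliography}{99}

\bibitem{dann} C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. On oracle-efficient PAC RL with rich observations. \emph{Advances in Neural Information Processing Systems} 31 (2018). arXiv:1803.00606.

\bibitem{gordon} G. J. Gordon. Stable function approximation in dynamic programming. \emph{Proceedings of the 12th International Conference on Machine Learning} (1995).

\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

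\bibitem{he} G. He, D. Filipovi\'c and L. Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804 (2026).

\bibitem{hure} C. Hur\'e, H. Pham, A. Bachouch and N. Langren\'e. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. \emph{SIAM J. Numer. Anal.} 59 (2021). arXiv:1812.04300.

\bibitem{javeed} A. Javeed and J. Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632 (2026).

\bibitem{loss} D. Le\~ao, A. Ohashi, S. Scotti and A. M. Dias da Silva. Adaptive learning via off-model training and importance sampling for fully non-Markovian optimal stochastic control. Complete version. arXiv:2604.13147 (2026).

\bibitem{los} D. Le\~ao, A. Ohashi and F. A. de Souza. Solving non-Markovian stochastic control problems driven by Wiener functionals. \emph{Ann. Appl. Probab.} 34 (2024).

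\bibitem{perdomo} J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236 (2022).

\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22 (1996).

\bibitem{wang} R. Wang, D. P. Foster and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895 (2020).

\end{thebibliography}

\end{document}
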